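# Bounding quadratic transport through anchor points: optimal costs and the number of anchors they need

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent optimal transport (LOT) routes mass through two small sets of anchors. When its three costs jointly dominate the ground cost, its objective is an upper bound on the optimal transport (OT) cost. Lin, Azabou and Dyer, who introduced LOT, asked which costs make this bound tightest. Here, we characterize these costs for unregularized transport between finitely supported measures. For the squared Euclidean cost in $\mathbb R^d$, we then determine their worst-case performance up to absolute constants.

For all $d,k\ge1$ and $T\ge2$, we compare the excess over OT of the best bound with $Tk$ anchors against that of the best plan of nonnegative rank $k$. The worst-case ratio is $\Theta(1+d/\log T)$. Moreover, a factor of $2^{\Theta(d)}$ more anchors is always sufficient, and sometimes necessary, for the bound to be no larger than the cost of that plan. With entropic regularization $\varepsilon$, corresponding bounds hold with additive terms in $\varepsilon\log(Tk)$.

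## 1 Introduction

Low-rank optimal transport aligns two distributions by moving mass through a few intermediate groups (Forrow et al., 2019; Scetbon et al., 2021; Halmos et al., 2024). In latent optimal transport (Lin et al., 2021), mass travels from a source point to a source anchor, then to a target anchor, and finally to a target point. Each leg has its own cost, so the objective never compares a source point with a target point directly.

Lin et al. connect this objective to OT through an inequality. If the product of the three Gibbs kernels lies entrywise below the original kernel, then the LOT objective, with two entropy terms added, bounds the OT objective from above. They propose rescaled distances as costs. At the end of that discussion (their Section 5), they leave open the choice of costs that makes the bound as tight as possible.

There is a natural benchmark for this question. A plan routed through $k$ anchors has nonnegative rank at most $k$, so no choice of costs can push the bound below the cost of the best such plan. One might hope that well-chosen costs come close to this benchmark, perhaps with a few more anchors.

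In this work, we determine how many more anchors are needed. Consider finitely supported measures on $\mathbb R^d$, the squared Euclidean cost, and no entropic regularization. Let $L_k$ be the cost of the best plan of nonnegative rank at most $k$. Let $B_k$ be the best LOT bound with $k$ anchors, optimized over all admissible costs. We prove that, for $T\ge2$, the best constant in

$$B_{Tk}-\mathrm{OT}\le\rho\,(L_k-\mathrm{OT})$$

has order $1+d/\log T$. It is exactly one when $T\ge10^{7d}$. These bounds do not depend on the number of points, their weights, or their spread.

Our contributions are the following. (i) We identify the optimal costs as dual potentials of *worst-case* couplings within the groups (Section 3). (ii) We construct data on which a low-rank plan is nearly optimal, but every LOT bound is nearly twice too large until the number of anchors is exponential in $d$ (Section 5). (iii) We prove two matching upper bounds, one for few additional anchors and one for exponentially many (Section 5). Section 6 gives examples that delimit the results, and Appendix A contains the proofs.

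## 2 Background

**Optimal transport:** Throughout, $\mu$ and $\nu$ are finitely supported probability measures on $\mathbb R^d$, the variables $x,y$ range over their supports, and $c(x,y)=\|x-y\|^2$. We write $\Pi(\mu,\nu)$ for the set of couplings, $H$ for entropy, and $\mathrm{KL}(P\|K)=\sum P\log(P/K)$. Logarithms are natural unless a base is shown. For $\varepsilon\ge0$, let

$$\mathrm{OT}_\varepsilon=\min_{P\in\Pi(\mu,\nu)}\ \langle c,P\rangle+\varepsilon\,\mathrm{KL}(P\|\mu\otimes\nu),\qquad \mathrm{OT}=\mathrm{OT}_0. \tag{1}$$

For $\varepsilon>0$, this objective equals $\varepsilon\,\mathrm{KL}(P\|K)$ plus the constant $\varepsilon(H(\mu)+H(\nu))$, where $K=e^{-c/\varepsilon}$ is the Gibbs kernel.

**Low-rank transport:** A plan has nonnegative rank at most $k$ if it is a mixture of at most $k$ product measures. We write $L_{k,\varepsilon}$ for the minimum in (1) over such plans, and $L_k=L_{k,0}$.

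**The LOT bound:** Let $u$ and $v$ be probability vectors on $k_x$ source anchors and $k_y$ target anchors. Three plans $P_x\in\Pi(\mu,u)$, $P_z\in\Pi(u,v)$ and $P_y\in\Pi(v,\nu)$ compose to

$$P=P_x\,\mathrm{diag}(u)^{-1}P_z\,\mathrm{diag}(v)^{-1}P_y,$$

where anchors of mass zero are omitted. Let $C_x,C_z,C_y$ be cost matrices, with entries $+\infty$ allowed. For $\varepsilon>0$, call them *admissible* if their Gibbs kernels satisfy $K_xK_zK_y\le K$ entrywise. Proposition 2 of Lin et al. (2021) states that admissible costs give

$$\varepsilon\,\mathrm{KL}(P\|K)\le U:=\varepsilon\Big(\sum_{i\in\{x,z,y\}}\mathrm{KL}(P_i\|K_i)+H(u)+H(v)\Big). \tag{2}$$

For $\varepsilon=0$, admissibility means

$$C_x(x,i)+C_z(i,j)+C_y(j,y)\ge c(x,y)\qquad\text{for all }x,i,j,y,$$

and (2) becomes $\langle c,P\rangle\le U:=\sum_i\langle C_i,P_i\rangle$. The choice in their Corollary 2 places the anchors in $\mathbb R^d$ and charges three times the squared distance on each leg.

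## 3 Optimal Costs for Latent Transport

### 3.1 Motivation

An anchor records which source mass enters it and which target mass is reached from it. It does not record how the two are paired. A bound computed from the three legs must therefore hold for every pairing, including the most expensive one. A low-rank plan pays only for the independent pairing. Proposition 1 shows that, without regularization, this is the only difference between the two problems.

### 3.2 Problem formulation

**Definition 1.** The *optimal LOT bound* $U_\varepsilon(k_x,k_y)$ is the infimum of $U+\varepsilon(H(\mu)+H(\nu))$ over all admissible costs and all $u,v,P_x,P_z,P_y$.

The added constant matches the normalization in (1). The costs may depend on the data in any way, and the anchors need not be points of $\mathbb R^d$.

**Definition 2.** A *splitting* $S$ of $(\mu,\nu)$ into $k$ parts consists of weights $\lambda_l>0$ and probability measures $\mu_l,\nu_l$, for $l=1,\dots,k$, such that $\sum_l\lambda_l\mu_l=\mu$ and $\sum_l\lambda_l\nu_l=\nu$. Set

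$$L(S)=\sum_l\lambda_l\int c\,d(\mu_l\otimes\nu_l),\qquad B(S)=\sum_l\lambda_l\max_{\gamma\in\Pi(\mu_l,\nu_l)}\int c\,d\gamma .$$

Let $B_k$ be the minimum of $B(S)$ over splittings into at most $k$ parts.

The corresponding minimum of $L(S)$ is $L_k$. Both minima are attained by compactness, both are nonincreasing in $k$, and $\mathrm{OT}\le L_k\le B_k$.

### 3.3 Identifying the costs

**Proposition 1.** *Let $k=\min(k_x,k_y)$. For every $\varepsilon\ge0$,*

$$B_k-\varepsilon\log k\le U_\varepsilon(k_x,k_y)\le B_k+2\varepsilon\log k .$$

*In particular, $U_0(k_x,k_y)=B_k$. To attain this value, take a splitting that minimizes $B$. For each part, let $f_l,g_l$ minimize $\int f\,d\mu_l+\int g\,d\nu_l$ subject to $f(x)+g(y)\ge c(x,y)$ for all $x,y$. Optimal costs are $C_x(x,l)=f_l(x)$, $C_z(l,l)=0$ and $C_y(l,y)=g_l(y)$, with all other entries $+\infty$.*

We assess the bound by its excess $U-\mathrm{OT}$. This is the slack in (2) plus the suboptimality of the plan $P$.

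**Definition 3.** For positive integers $d,k,T$, let $\rho(d,k,T)$ be the least constant such that

$$B_{Tk}-\mathrm{OT}\le\rho(d,k,T)\,(L_k-\mathrm{OT})$$

for all finitely supported probability measures $\mu,\nu$ on $\mathbb R^d$. It is infinite if no such constant exists.

## 4 Related Work

**Relationship to low-rank OT:** Forrow et al. (2019) and Papadakis (2019) route mass through shared anchors with distance costs. Scetbon et al. (2021) and Halmos et al. (2024) minimize the true cost of a low-rank plan, the latter using the factorization of Lin et al. Scetbon and Cuturi (2022) bound $L_k-\mathrm{OT}$, and Schmidt et al. (2026) give constant-factor approximation algorithms for low-rank OT. Our problem differs in that we optimize over all admissible costs. We also compare *excesses* over OT, which a constant-factor approximation of $L_k$ does not control.

**Relationship to exact common information:** The closest earlier idea is due to Yu and Tan (2020). They showed that pointwise domination of a product measure leads to a maximum over couplings of its marginals. The lower bound in Proposition 1 uses the same observation. Yu (2026) proved that exact synthesis of Gaussian pairs with correlation $r\in(0,1)$ takes $r/(1+r)$ more nats per pair than approximate synthesis. An exponential separation is thus known in that setting, which concerns many independent copies of a prescribed joint law. Here the plan is free, the ratio of excess costs can be of order $d$, and the matching upper bounds hold for all finitely supported data.

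**Relationship to low-rank matrices:** Hunter et al. (2024), following Sudakov and Tomon (2024), use discrepancy to find large zero submatrices. Their theorem treats nonnegative matrices of rank $r$ with no entries in $(0,1)$ and average $\eta\le1/2$. It gives a zero submatrix of relative size $2^{-O(\log r+\sqrt{\eta r})}$. Our Proposition 3 shares the strategy of repeatedly lowering an average. Our hard instance, like their extremal example, comes from an intersection matrix. Transport costs have no such gap in their values, however, and a splitting must account for all the mass, including rare points of very large norm.

## 5 Theoretical Analysis

**A lower bound for all admissible costs:** Our first result uses one-hot encodings of strings of length $m$ over $q$ letters.

**Proposition 2.** *For all integers $q\ge2$ and $m,k\ge1$, there are uniform measures $\mu,\nu$ on finite subsets of $\mathbb R^{qm+1}$ such that, for every integer $T\ge1$,*

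$$\mathrm{OT}=2,\qquad L_k\le2+\frac2q,\qquad B_{Tk}\ge4-\sqrt{\frac{8\log(4T)}{m}}.$$

In this construction, two strings are expensive to match when they agree in many positions. Independent strings rarely agree, so a low-rank plan is cheap. But any two groups that are not exponentially small can be paired so that almost all positions agree, and the bound must pay for that pairing.

**Remark 1.** For $k=1$ and $\varepsilon=0$, the same data also force a large slack in (2) itself. If $\min(k_x,k_y)\le T$, then all admissible costs and all plans satisfy

$$U-\langle c,P\rangle\ge2-\frac2q-3\sqrt{\frac{2\log T}{m}}.$$

**Few additional anchors:** Next, we show that doubling the number of anchors either gives a good bound or substantially improves the best low-rank plan.

**Proposition 3.** *For all finitely supported $\mu,\nu$ on $\mathbb R^d$ and all $k\ge1$,*

$$B_{2k}-L_k\le4\pi d\,(L_k-L_{2k}). \tag{3}$$

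*Consequently, for every integer $T\ge2$,*

$$B_{Tk}\le L_k+\frac{4\pi d}{\lfloor\log_2T\rfloor}\,(L_k-L_{Tk}). \tag{4}$$

**Removing the loss:** Inequality (4) leaves an error term for every finite $T$. A different construction removes it.

**Proposition 4.** *For all finitely supported $\mu,\nu$ on $\mathbb R^d$ and all $k\ge1$, we have $B_{10^{7d}k}\le L_k$.*

The difficulty is that no fixed number of cells quantizes all data accurately (see example E3). The proof instead uses a convex program to find a small amount of mass that can be matched at a definite saving. This saving pays for quantizing and rerouting everything else.

Together, the three propositions give our main result.

**Corollary 1.** *For all integers $d,k\ge1$ and $T\ge2$,*

$$\max\Big\{1,\ \frac{d}{54\log_2T}\Big\}\ \le\ \rho(d,k,T)\ \le\ 1+\frac{4\pi d}{\lfloor\log_2T\rfloor}.$$

*Moreover, $\rho(d,k,T)=1$ if $T\ge10^{7d}$, and $\rho(d,k,T)>1$ if $T<2^{d/54}$.*

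**Multiplicative guarantees:** The costs of Lin et al. give a bound of at most $3L_k$, and this factor is attained (example E1). The factor can be lowered to two. In high dimension it cannot be lowered further, even with $e^{o(d)}$ times as many anchors.

**Corollary 2.** *We always have $B_k\le2L_k$. Conversely, let $0<\delta<1$, let $k,T\ge1$, and suppose $d\ge7\delta^{-3}\log(4T)$. Then some finitely supported $\mu,\nu$ on $\mathbb R^d$ satisfy*

$$\mathrm{OT}>0,\qquad L_k\le(1+\delta)\,\mathrm{OT},\qquad B_{Tk}\ge(2-\delta)\,\mathrm{OT}.$$

**Entropic regularization:** Proposition 1 transfers these results to $\varepsilon>0$, with error terms that do not involve the number of data points.

**Corollary 3.** *Let $T\ge2$, $\min(k_x,k_y)=Tk$ and $\ell=\varepsilon\log(Tk)$. Write $U_\varepsilon=U_\varepsilon(k_x,k_y)$. For all finitely supported $\mu,\nu$ on $\mathbb R^d$,*

$$U_\varepsilon-\mathrm{OT}_\varepsilon\le\Big(1+\frac{4\pi d}{\lfloor\log_2T\rfloor}\Big)\big(L_{k,\varepsilon}-\mathrm{OT}_\varepsilon+\ell\big)+\ell .$$

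*If $T\ge10^{7d}$, then also $U_\varepsilon\le L_{k,\varepsilon}+2\ell$. For the measures of Proposition 2,*

$$2\le\mathrm{OT}_\varepsilon\le L_{k,\varepsilon}\le2+\frac2q+\varepsilon\log k,\qquad U_\varepsilon\ge4-\sqrt{\frac{8\log(4T)}m}-\ell .$$

## 6 Examples

All examples have $\varepsilon=0$.

**E1) Distance costs do not suffice:** Charge three times the squared distance on each leg. Placing anchors at the means of $\mu_l$ and $\nu_l$ gives the value $3L(S)$ for any splitting $S$. With one anchor on each side and equal source and target means, the optimum is exactly $3L_1$.

These costs admit no analogue of Corollary 1, even in the plane. Let $\mu$ live on the first axis and $\nu$ on the second. All couplings then have the same cost, so $B_1=L_1=\mathrm{OT}$. For a route $x\to z\to z'\to y$ with displacements $w_1,w_2,w_3$,

$$3\sum_i\|w_i\|^2-\|y-x\|^2=3\sum_i\Big\|w_i-\frac{y-x}3\Big\|^2\ge\frac43\Big(x_1-\frac32z_1\Big)^2,$$

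where $x_1,z_1$ are first coordinates. The excess of the bound is therefore at least $4/3$ times the $k_x$-means error of $\mu$. This is positive whenever $\mu$ has more than $k_x$ atoms.

**E2) Some additional anchors are needed:** For $0<p\le1/2$, take $\mu=(1-p)\delta_0+p\delta_1$ and $\nu=(1-p)\delta_0+p\delta_{-1}$. A coupling $\gamma$ costs $2p+2\gamma(1,-1)$. Hence $\mathrm{OT}=2p$, $L_1=2p+2p^2$ and $B_1=4p$. Letting $p\to0$ gives $\rho(1,1,1)=\infty$, so the assumption $T\ge2$ cannot be dropped.

**E3) Data with many scales:** Let $\mu=\nu$ be uniform on $\{\sqrt{n/i}:1\le i\le n\}\subset\mathbb R$. Then $\mathrm{OT}=0$, and the second moment is $M_n=\sum_{i\le n}1/i$. Any measure $0\le\alpha\le\mu$ of mass $\lambda$ satisfies

$$\int x\,d\alpha\le\int_0^\lambda s^{-1/2}\,ds=2\sqrt\lambda.$$

Each part of a splitting thus has $0\le\lambda_l\int x\,d\mu_l\int y\,d\nu_l\le4$. It follows that

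$$B_{Tk}\ge L_{Tk}\ge2M_n-8Tk,\qquad L_k\le2M_n .$$

Letting $n\to\infty$ shows that $\rho(d,k,T)\ge1$ for all $d,k,T$.

## 7 Discussion

We characterized the optimal costs in the unregularized LOT bound. For quadratic transport, we determined their worst-case loss against low-rank plans up to absolute constants. The loss comes from pointwise domination of the cost, so learning a better ground metric cannot remove it while that condition is kept.

Our lower bounds concern the value of the relaxation. They do not say that the plan returned by LOT is poor, and they do not constrain methods that minimize the cost of a low-rank plan directly. We have not optimized the constants. Finding the best base in Proposition 4 and approximating $B_k$ efficiently remain open.

# Appendix

## A Detailed proofs

We use two observations repeatedly.

*Refinement.* Splitting every part of a splitting gives another splitting of $(\mu,\nu)$. If $S$ has at most $k$ parts, then

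$$B_{Tk}\le\sum_l\lambda_lB_T(\mu_l,\nu_l),\qquad L_{Tk}\le\sum_l\lambda_lL_T(\mu_l,\nu_l). \tag{5}$$

*Centering.* Translating $\mu$ or $\nu$ changes $c$ by a function of $x$ plus a function of $y$. This shifts all values $L(S)$ and $B(S)$ by the same constant. When both measures have mean zero,

$$L(S)=L_1-2\sum_l\lambda_l\Big\langle\int x\,d\mu_l,\int y\,d\nu_l\Big\rangle,\qquad B(S)=L_1-2V(S), \tag{6}$$

where

$$V(S)=\sum_l\lambda_l\min_{\gamma\in\Pi(\mu_l,\nu_l)}\int\langle x,y\rangle\,d\gamma .$$

### A.1 Proof of Proposition 1

The three plans define a Markov chain $(X,I,J,Y)$ with law

$$Q(x,i,j,y)=\frac{P_x(x,i)P_z(i,j)P_y(j,y)}{u_iv_j}.$$

For $\varepsilon>0$, expanding the logarithm gives

$$U=\varepsilon\sum Q(x,i,j,y)\log\frac{Q(x,i,j,y)}{K_x(x,i)K_z(i,j)K_y(j,y)}. \tag{7}$$

*Lower bound.* By symmetry, assume $k=k_x$. Conditioning on $I$ gives a splitting $S=(u_i,\mu_i,\nu_i)_i$ into at most $k$ parts. Since $X$ and $Y$ are independent given $I$, we have $\langle c,P\rangle=L(S)$. Put $f_i(x)=C_x(x,i)$ and

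$$g_i(y)=\begin{cases}-\varepsilon\log(K_zK_y)(i,y),&\varepsilon>0,\\ \min_j\,[C_z(i,j)+C_y(j,y)],&\varepsilon=0.\end{cases}$$

Admissibility gives $f_i(x)+g_i(y)\ge c(x,y)$. Integrating this against the most expensive coupling of each part yields $\mathbb E[f_I(X)+g_I(Y)]\ge B(S)$.

For $\varepsilon>0$, apply the log-sum inequality to the sum over $j$ in (7). For $\varepsilon=0$, use the definition of $g_i$. In both cases,

$$U\ge\mathbb E[f_I(X)+g_I(Y)]-\varepsilon H(X,I,Y)\ge B(S)-\varepsilon\big(H(\mu)+H(\nu)+\log k\big).$$

*Upper bound.* Take the splitting and the functions $f_l,g_l$ in the statement. Linear programming duality gives

$$\sum_l\lambda_l\Big(\int f_l\,d\mu_l+\int g_l\,d\nu_l\Big)=B_k.$$

Use the stated costs, except that $C_z(l,l)=\varepsilon\log(1/\lambda_l)$. They are admissible for $\varepsilon=0$. For $\varepsilon>0$, they are admissible because

$$(K_xK_zK_y)(x,y)=\sum_l\lambda_le^{-(f_l(x)+g_l(y))/\varepsilon}\le K(x,y).$$

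Choose $P_x(x,l)=\lambda_l\mu_l(x)$, $P_z(l,l)=\lambda_l$ and $P_y(l,y)=\lambda_l\nu_l(y)$, with all other entries zero. Then $U=B_k-\varepsilon(H(X\mid I)+H(Y\mid I))$. Each of $H(X)-H(X\mid I)$ and $H(Y)-H(Y\mid I)$ is at most $\log k$, which proves the claim. ∎

### A.2 Proof of Proposition 2 and Remark 1

Let $d_H$ be the fraction of positions in which two strings of $[q]^m$ differ. We use the following transportation inequality.

**Lemma 1** (Marton, 1996). *Let $\omega$ be the uniform measure on $[q]^m$. Every probability measure $\alpha$ on $[q]^m$ has a coupling with $\omega$ under which $\mathbb E\,d_H\le\sqrt{\mathrm{KL}(\alpha\|\omega)/(2m)}$.*

*Proof of Proposition 2.* For $a\in[q]^m$, let $\phi(a)=m^{-1/2}(e_{a_1},\dots,e_{a_m})\in\mathbb R^{qm}$, where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. Let $\mu$ and $\nu$ be uniform on the points

$$x=(\phi(a),\sqrt{2k}\,j)\qquad\text{and}\qquad y=(-\phi(a'),\sqrt{2k}\,j'),$$

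respectively, with $a,a'\in[q]^m$ and $j,j'\in[k]$. Then

$$c(x,y)=4-2d_H(a,a')+2k(j-j')^2\ge2 .$$

Keeping $j$ fixed and cyclically shifting every letter gives $\mathrm{OT}=2$. Splitting according to $j$ gives $L_k\le4-2(1-1/q)=2+2/q$.

Now let $S$ have at most $Tk$ parts. We may assume $B(S)\le4$. Draw a label $W$ with law $\lambda$. Given $W$, draw $(A,J)$ from $\mu_W$ and $(A',J')$ from $\nu_W$ independently. Since $L(S)\le B(S)\le4$, we have $\Pr(J\ne J')\le1/k$. Conditional independence and Fano's inequality give

$$H(J\mid W)\le H(J\mid J')\le\log2+\frac{\log k}{k}\le\log4 .$$

As $A$ and $J$ are independent, the mutual information satisfies

$$I(A;W)\le I(A;W\mid J)\le H(W\mid J)=H(W)-H(J)+H(J\mid W)\le\log(4T).$$

The same bound holds for $I(A';W)$.

For each $l$, use Lemma 1 to couple the laws of $A$ and of $A'$ given $W=l$ to a common uniform string. Extend the result to a coupling $\gamma_l$ of $\mu_l$ and $\nu_l$ by drawing $j$ and $j'$ from their conditional laws. The average divergences from $\omega$ are $I(A;W)$ and $I(A';W)$. The triangle inequality and Jensen's inequality therefore give

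$$\sum_l\lambda_l\int d_H\,d\gamma_l\le2\sqrt{\frac{\log(4T)}{2m}} .$$

Since $c\ge4-2d_H$, we obtain $B(S)\ge4-\sqrt{8\log(4T)/m}$. ∎

*Proof of Remark 1.* Section A.1 gives a splitting $S$ into at most $T$ parts with $U\ge B(S)$ and $\langle c,P\rangle=L(S)$. Both mutual informations are now at most $\log T$, so the argument above gives $B(S)\ge4-2\sqrt{2\log T/m}$.

Within each part, couple $A$ to a uniform string by Lemma 1, independently of $A'$. The triangle inequality gives

$$\mathbb E\,d_H(A,A')\ge1-\frac1q-\sqrt{\frac{\log T}{2m}}.$$

Hence $L(S)\le2+2/q+\sqrt{2\log T/m}$. Subtracting proves the remark. ∎

### A.3 Proof of Proposition 3

We first treat $k=1$. The proof uses a two-sided normalization in the spirit of Lewis (1978), and the Gaussian rounding familiar from Grothendieck's inequality (see Alon and Naor, 2006).

**Lemma 2.** *For all finitely supported $\mu,\nu$ on $\mathbb R^d$, we have $B_2-L_1\le4\pi d\,(L_1-L_2)$.*

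*Proof.* Center both measures. Let $r\le d$ be the rank of the matrix $[\langle x,y\rangle]_{x,y}$. If $r=0$, both sides vanish by (6). Otherwise, write $\langle x,y\rangle=\langle\xi(x),\eta(y)\rangle$, where the vectors $\xi(x)$ span $\mathbb R^r$ and so do the vectors $\eta(y)$. Expectations below are under $\mu\otimes\nu$. The spanning property gives $\mathbb E\xi=\mathbb E\eta=0$.

*Step 1: normalization.* Consider the function

$$R\mapsto\mathbb E\|R\xi\|+\mathbb E\|R^{-\top}\eta\|$$

on invertible $r\times r$ matrices. Its two terms are norms of $R$ and of $R^{-1}$, so it attains a minimum. After replacing $(\xi,\eta)$ by $(R\xi,R^{-\top}\eta)$, we may assume that the minimum is at the identity. Differentiating along $R=e^{sZ}$ for every symmetric $Z$ gives

$$\mathbb E\frac{\xi\xi^\top}{\|\xi\|}=\mathbb E\frac{\eta\eta^\top}{\|\eta\|}=:\Sigma .$$

Here and below, zero vectors contribute zero. Put $\tau=\operatorname{tr}\Sigma=\mathbb E\|\xi\|=\mathbb E\|\eta\|$.

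*Step 2: a splitting that lowers $L$.* Let $g$ be a standard Gaussian vector in $\mathbb R^r$. For unit vectors $w,w'$,

$$\mathbb E_g\big[\operatorname{sgn}\langle g,w\rangle\operatorname{sgn}\langle g,w'\rangle\big]=\frac2\pi\arcsin\langle w,w'\rangle.$$

Since $s\arcsin s\ge s^2$ on $[-1,1]$,

$$\mathbb E_g\big\langle\mathbb E[\xi\operatorname{sgn}\langle g,\xi\rangle],\ \mathbb E[\eta\operatorname{sgn}\langle g,\eta\rangle]\big\rangle\ \ge\ \frac2\pi\,\mathbb E\frac{\langle\xi,\eta\rangle^2}{\|\xi\|\|\eta\|}=\frac2\pi\operatorname{tr}(\Sigma^2)\ge\frac{2\tau^2}{\pi d}.$$

Fix a $g$ for which the inner product on the left is at least $2\tau^2/(\pi d)$. Define

$$\varphi=\tfrac12\big(\operatorname{sgn}\langle g,\xi\rangle-\mathbb E\operatorname{sgn}\langle g,\xi\rangle\big),$$

and define $\psi$ from $\eta$ in the same way. Both functions have mean zero and take values in $[-1,1]$. Give weight $1/2$ to each of the parts $((1+\varphi)\mu,(1+\psi)\nu)$ and $((1-\varphi)\mu,(1-\psi)\nu)$. By (6),

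$$L_1-L_2\ge2\big\langle\mathbb E[\varphi\xi],\mathbb E[\psi\eta]\big\rangle\ge\frac{\tau^2}{\pi d}. \tag{8}$$

*Step 3: a splitting that controls $B$.* Let $s,s'$ be medians of $\|\xi\|$ and $\|\eta\|$. Both lie in $[0,2\tau]$ by Markov's inequality. Dividing atoms if necessary, write $\mu=\frac12(\mu^++\mu^-)$, where $\mu^\pm$ are probability measures with $\|\xi\|\ge s$ under $\mu^+$ and $\|\xi\|\le s$ under $\mu^-$. Divide $\nu$ in the same way.

Use the parts $(\mu^+,\nu^-)$ and $(\mu^-,\nu^+)$. On each of them $(\|\xi\|-s)(\|\eta\|-s')\le0$, so

$$-\langle x,y\rangle\le\|\xi\|\|\eta\|\le s'\|\xi\|+s\|\eta\|-ss' .$$

The integral of the right side depends only on the marginals. Therefore

$$-V(S)\le\tau(s+s')-ss'=\tau^2-(\tau-s)(\tau-s')\le2\tau^2 .$$

By (6), $B_2-L_1\le4\tau^2$. Combining this with (8) proves the lemma. ∎

*Proof of Proposition 3.* Write Lemma 2 as $B_2+4\pi d\,L_2\le(1+4\pi d)L_1$. Apply it to every part of a splitting that attains $L_k$, and use (5). This gives (3).

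Let $t=\lfloor\log_2T\rfloor$. For $0\le j<t$, monotonicity and (3) give

$$B_{Tk}-L_k\le B_{2^{j+1}k}-L_{2^jk}\le4\pi d\,(L_{2^jk}-L_{2^{j+1}k}).$$

Summing over $j$ and using $L_{2^tk}\ge L_{Tk}$ proves (4). ∎

### A.4 Proof of Proposition 4

For a compact convex set $\Omega$, write $h_\Omega(x)=\max_{w\in\Omega}\langle x,w\rangle$. The next lemma rests on the classical fact that a convex body contains a large centrally symmetric subset (Stein, 1956), whose short proof we include.

**Lemma 3.** *Let $\mu$ have mean zero, let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex, and let $\delta>0$. There are a partition of $\Omega$ into at most $(2+8/\delta)^d$ cells and a function $e\ge0$ with $\int e\,d\mu=\delta\int h_\Omega\,d\mu$ such that*

$$|\langle x,w-w'\rangle|\le e(x)$$

*for all $x$ and all $w,w'$ in the same cell.*

*Proof.* If $\Omega$ is a point, take $e=0$. Otherwise, measure volumes in the affine hull of $\Omega$, of dimension $r\le d$. By Fubini's theorem,

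$$\int\operatorname{vol}\big(\Omega\cap(2g-\Omega)\big)\,dg=2^{-r}\operatorname{vol}(\Omega)^2 .$$

The integrand vanishes outside $\Omega$. Hence, for some $g\in\Omega$, the symmetric convex set $D=(\Omega-g)\cap(g-\Omega)$ has volume at least $2^{-r}\operatorname{vol}(\Omega)$.

Take a maximal set $Z\subset\Omega$ whose distinct points have differences outside $\frac\delta2D$. The sets $z+\frac\delta4D$, for $z\in Z$, are disjoint and lie in $g+(1+\frac\delta4)(\Omega-g)$. Comparing volumes gives $|Z|\le(2+8/\delta)^r$.

By maximality, we can assign each $w\in\Omega$ to some $z\in Z$ with $w-z\in\frac\delta2D$. Two points in one cell then differ by an element of $\delta D$. Take $e(x)=\delta\,(h_\Omega(x)-\langle x,g\rangle)$. The pointwise bound holds because $D=-D\subset\Omega-g$. The integral identity holds because $\mu$ has mean zero. ∎

*Proof of Proposition 4.* By (5), it suffices to treat $k=1$. Center both measures. By (6), we need a splitting into at most $10^{7d}$ parts with $V(S)\ge0$.

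If no inner product $\langle x,y\rangle$ is positive, then all are zero, since their mean under $\mu\otimes\nu$ is zero. One part then suffices. Assume from now on that some inner product is positive, and set $\kappa=10^{-3}$.

We will build a coupling $\gamma_1+\gamma_2$ of $\mu$ and $\nu$ and cut it into pieces. The masses and normalized marginals of the nonzero pieces form the splitting.

*Step 1: weights and a dual measure.* For $t>0$, let

$$\Phi(t)=\min\Big\{\int a\,d\mu+\int b\,d\nu\ :\ a,b\ge1,\ \ a(x)b(y)\ge t\langle x,y\rangle\ \text{ for all }x,y\Big\}.$$

The minimum is attained. Scaling $a$ shows that $\Phi(t)\le\Phi(t')\le(t'/t)\Phi(t)$ for $t\le t'$, so $\Phi$ is continuous. It equals $2$ for small $t$ and tends to infinity with $t$. Choose $t$ with $\Phi(t)=2+\kappa$. Dilating the source by $t$ preserves the sign of $V$, so we may assume $t=1$. An optimal pair $a,b$ then satisfies

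$$\int(a-1)\,d\mu+\int(b-1)\,d\nu=\kappa. \tag{9}$$

For all nonnegative measures $\alpha,\beta$ on the two supports, the constraints give

$$\Big\langle\int x\,d\alpha,\int y\,d\beta\Big\rangle\le\int a\,d\alpha\int b\,d\beta. \tag{10}$$

In the variables $\log a$ and $\log b$, the objective is smooth and convex, and the constraints are linear. Only pairs with $\langle x,y\rangle>0$ impose a joint constraint. The Karush–Kuhn–Tucker conditions give a nonnegative measure $\sigma$ on pairs with the following properties:

- It is supported on pairs with $\langle x,y\rangle=a(x)b(y)$.
- Its first marginal is at most $a\mu$, with equality where $a>1$.
- Its second marginal is at most $b\nu$, with equality where $b>1$.

The mass of $\sigma$ is at least each of the two integrals in (9), and hence at least $\kappa/2$. All these properties are symmetric in source and target. We may therefore assume

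$$\sigma\{a(x)\ge b(y)\}\ge\kappa/4.$$

*Step 2: cells.* Call $x$ *light* if $a(x)\le2$ and *heavy* otherwise. Classify $y$ in the same way using $b$. Put

$$\bar x=x\min\{1,2/a(x)\},\qquad \bar y=y\min\{1,2/b(y)\}.$$

Light points are unchanged. The convex hull $\Omega$ of the points $\bar y$ satisfies $h_\Omega(x)\le2a(x)$.

Apply Lemma 3 with $\delta=4\cdot10^{-6}$. We obtain at most $N=(2\cdot10^6+2)^d$ *target cells* and an error function $e(x)$. Exchanging the roles of the measures gives at most $N$ *source cells* for the points $\bar x$, with an error function $e'(y)$. By (9),

$$\int e\,d\mu,\ \int e'\,d\nu\ \le\ 2\delta(1+\kappa)\le\kappa/100. \tag{11}$$

*Step 3: a partial coupling with a definite saving.* By (11),

$$\sigma\{e(x)>a(x)\}\le\int_{\{e>a\}}a\,d\mu\le\kappa/100.$$

The restriction of $\sigma$ to $\{a\ge b,\ e\le a\}$ therefore has mass at least $\kappa/5$. Scale it down to a measure $\sigma_0$ of mass exactly $\kappa/5$, and set

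$$\gamma_1(x,y)=\frac{\sigma_0(x,y)}{2a(x)} .$$

Let $\alpha,\beta$ be the marginals of $\gamma_1$. Since $a\ge b$ on its support,

$$\alpha\le\mu/2,\qquad\beta\le\nu/2,\qquad\int a\,d\alpha=\kappa/10. \tag{12}$$

Cut $\gamma_1$ into at most $N$ pieces according to the cell of $\bar y$. Let $x$ and $y'$ be any source and target points that occur in the same piece. Some pair $(x,y)$ lies in the support of that piece, and it satisfies

$$\langle x,\bar y\rangle=a(x)\min\{b(y),2\}\ge a(x).$$

Hence $\langle x,\bar y'\rangle\ge a(x)-e(x)\ge0$. Because $y'$ is $\bar y'$ multiplied by a number that is at least one, also $\langle x,y'\rangle\ge a(x)-e(x)$. The total contribution of these pieces to $V(S)$ is thus at least

$$\frac\kappa{10}-\int e\,d\alpha. \tag{13}$$

*Step 4: coupling the rest without pairing two heavy points.* The measures $\mu'=\mu-\alpha$ and $\nu'=\nu-\beta$ have a common mass $M\ge1-\kappa/10$. Decompose them into heavy and light parts, $\mu'=\mu_{\rm hv}+\mu_{\rm lt}$ and $\nu'=\nu_{\rm hv}+\nu_{\rm lt}$.

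Heavy points satisfy $1\le a-1$ and $a\le2(a-1)$. By (9), the mass $p$ of $\mu_{\rm hv}$ is at most $\kappa$, and $\int a\,d\mu_{\rm hv}\le2\kappa$. Define

$$\theta=\frac p{M-p}\le1.002\,\kappa,\qquad\zeta=\mu_{\rm hv}-\theta\mu_{\rm lt},$$

and define $\theta',\zeta'$ from $\nu'$ in the same way. The signed measures $\zeta,\zeta'$ have total mass zero. Set

$$\gamma_2=\frac{\mu'\otimes\nu'-\zeta\otimes\zeta'}M=\frac{(1+\theta')\,\mu_{\rm hv}\otimes\nu_{\rm lt}+(1+\theta)\,\mu_{\rm lt}\otimes\nu_{\rm hv}+(1-\theta\theta')\,\mu_{\rm lt}\otimes\nu_{\rm lt}}M .$$

The first expression shows that $\gamma_2$ has marginals $\mu'$ and $\nu'$. The second shows that it is nonnegative and never pairs two heavy points.

We bound the two terms of the first expression. Since $\mu$ and $\nu$ are centered, (10) and (12) give

$$\int\langle x,y\rangle\,d(\mu'\otimes\nu')=-\Big\langle\int x\,d\alpha,\int y\,d(\tfrac12\nu-\beta)\Big\rangle\ge-\frac\kappa{10}\cdot\frac{1+\kappa}2 .$$

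The measure $\zeta+\theta\mu$ is nonnegative and has the same first moment as $\zeta$. It satisfies

$$\int a\,d(\zeta+\theta\mu)\le2\kappa+\theta(1+\kappa)\le3.01\,\kappa.$$

The same holds on the target side, so (10) gives $\int\langle x,y\rangle\,d(\zeta\otimes\zeta')\le(3.01\,\kappa)^2$. With $\kappa=10^{-3}$, we conclude that

$$\int\langle x,y\rangle\,d\gamma_2\ge-\frac{0.05005\,\kappa+0.0090601\,\kappa}{0.9999}\ge-0.06\,\kappa. \tag{14}$$

*Step 5: cutting the rest.* Cut the portion of $\gamma_2$ with $y$ light according to the target cell of $y$. Let $\gamma$ be one such piece, with cell $F$, and let $\gamma'$ be any nonnegative measure with the same marginals. Then

$$\int\langle x,y\rangle\,d\gamma'\ge\int\inf_{w\in F}\langle x,w\rangle\,d\gamma\ge\int\big(\langle x,y\rangle-e(x)\big)\,d\gamma .$$

On the remaining portion of $\gamma_2$, the point $x$ is light. Cut this portion according to the source cell of $x$. The same estimate holds for it with $e'(y)$ in place of $e(x)$.

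These at most $2N$ pieces contribute to $V(S)$ at least

$$\int\langle x,y\rangle\,d\gamma_2-\int e\,d\mu'-\int e'\,d\nu'.$$

Adding (13), and using (11), (14) and $\alpha+\mu'=\mu$, we obtain

$$V(S)\ge0.1\,\kappa-0.06\,\kappa-0.02\,\kappa>0 .$$

The splitting has at most $3N\le10^{7d}$ parts. ∎

### A.5 Proof of Corollary 1

The upper bound follows from (4) and $L_{Tk}\ge\mathrm{OT}$. Example E3 gives $\rho\ge1$. Proposition 4 then gives $\rho=1$ for $T\ge10^{7d}$.

It remains to prove the lower bound when $d>54\log_2T$. Put $m=\lceil8\log(4T)\rceil$. Since $T\ge2$, we have $m\le18\log_2T$, and so $d>3m$. Let

$$q=\Big\lfloor\frac{d-1}m\Big\rfloor\ge\frac dm-1\ge\frac{2d}{3m}>2 .$$

Embed the measures of Proposition 2 in $\mathbb R^d$. They satisfy $B_{Tk}-\mathrm{OT}\ge1$ and $L_k-\mathrm{OT}\le2/q$. Hence

$$\rho(d,k,T)\ge\frac q2\ge\frac d{3m}\ge\frac d{54\log_2T}.$$

The last quantity exceeds one when $T<2^{d/54}$. ∎

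### A.6 Proof of Corollary 2

For the first claim, we use shared anchors as in Forrow et al. (2019). Take a splitting that attains $L_k$. Consider a part with means $w,w'$ and total variances $s,s'$, and put $z=(w+w')/2$. Since $c(x,y)\le2\|x-z\|^2+2\|z-y\|^2$, every coupling of this part costs at most $2s+2s'+\|w-w'\|^2$. Its independent coupling costs $s+s'+\|w-w'\|^2$. Averaging over the parts gives $B_k\le2L_k$.

For the second claim, apply Proposition 2 with

$$q=\lceil1/\delta\rceil\le2/\delta,\qquad m=\lceil2\delta^{-2}\log(4T)\rceil\le3\delta^{-2}\log(4T).$$

Then $qm+1\le7\delta^{-3}\log(4T)\le d$. The resulting measures have $\mathrm{OT}=2$, $L_k\le2+2\delta$ and $B_{Tk}\ge4-2\delta$. ∎

### A.7 Proof of Corollary 3

A plan $P$ that is a mixture of $n$ product measures has $\mathrm{KL}(P\|\mu\otimes\nu)\le\log n$, by the data processing inequality. Hence $F:=\mathrm{OT}_\varepsilon-\ell$ satisfies $F\le L_{Tk}$. Since $L_k\le L_{k,\varepsilon}$, inequality (4) gives

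$$B_{Tk}-F\le\Big(1+\frac{4\pi d}{\lfloor\log_2T\rfloor}\Big)(L_{k,\varepsilon}-F).$$

Proposition 1 gives $U_\varepsilon\le B_{Tk}+2\ell$, which proves the first claim. Combining the same inequality with Proposition 4 proves the second.

For the measures of Proposition 2, the plan that splits according to $j$ has cost $2+2/q$ and divergence $\log k$ from $\mu\otimes\nu$. This bounds $L_{k,\varepsilon}$ from above, while $c\ge2$ gives $\mathrm{OT}_\varepsilon\ge2$. Finally, Proposition 1 gives $U_\varepsilon\ge B_{Tk}-\ell$, and Proposition 2 bounds $B_{Tk}$ from below. ∎
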